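\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\title{An FPTAS for the Critical Zero-Field Ising Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On graphs of maximum degree $\Delta$, approximating the partition function of the antiferromagnetic Ising model becomes intractable at the tree-uniqueness threshold $\beta_c(\Delta)$. Deterministic polynomial-time algorithms are known at every fixed distance below the threshold. At the threshold itself, the known polynomial-time algorithms are randomized. We give a deterministic fully polynomial-time approximation scheme for the Ising model without external fields whenever all couplings have absolute value at most $\beta_c(\Delta)$. The critical point is included, the signs of the couplings are arbitrary, and the exponent of the running time is an absolute constant. At criticality, this improves on the sub-exponential deterministic algorithm of \cite{CCYZ25}. Our main result is an algorithm whose running time is polynomial in the sum of absolute influences on the universal covering tree. The method also gives an FPTAS for the hardcore model at its negative critical fugacity, the Shearer threshold.
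\end{abstract}

\section{Introduction}

The \emph{Ising model} is the basic model of interacting binary variables, and a standard test case for the connection between phase transitions and computational complexity.

Let $G=(V,E)$ be a simple graph with a real \emph{coupling} $J_e$ on each edge. The \emph{Gibbs distribution} of the zero-field Ising model gives each configuration $\sigma\in\{-1,+1\}^V$ the probability
\begin{align*}
\mu_{G,J}(\sigma)=\frac{1}{\ZZ_{G,J}}\exp\Big(\sum_{\{u,v\}\in E}J_{uv}\sigma_u\sigma_v\Big),
\end{align*}
where the normalizing constant $\ZZ_{G,J}$ is the \emph{partition function}. If all couplings equal $\beta$, the model is \emph{ferromagnetic} for $\beta>0$ and \emph{antiferromagnetic} for $\beta<0$. A \emph{fully polynomial-time approximation scheme} (FPTAS) for a nonzero quantity $Z$ is a deterministic algorithm that, given $\eps\in(0,1)$, outputs $\hat Z$ with $|\hat Z/Z-1|\le\eps$ in time polynomial in the input size and $1/\eps$.

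For $\Delta\ge3$, define $\beta_c(\Delta)$ by $(\Delta-1)\tanh\beta_c(\Delta)=1$. The infinite $\Delta$-regular tree has a unique Gibbs measure exactly when $|\beta|\le\beta_c(\Delta)$, and the same threshold governs counting on graphs of maximum degree $\Delta$. For fixed $\Delta$ and $|\beta|<\beta_c(\Delta)$, an FPTAS follows from correlation decay \cite{Wei06,ZLB11,SST14,LLY13} or from polynomial interpolation \cite{Bar16,PR17,LSS19}. For $\beta<-\beta_c(\Delta)$, even a randomized approximation scheme would imply $\mathsf{RP}=\mathsf{NP}$ \cite{SS14,GSV16}. The ferromagnetic model has a randomized scheme at all temperatures \cite{JS93}.

These deterministic algorithms pay for proximity to the threshold in the exponent. If $(\Delta-1)\tanh|\beta|=1-\delta$, correlation decay takes time $(n/\eps)^{O(\delta^{-1}\log\Delta)}$ on an $n$-vertex graph. Yin and Zhang \cite{YZ26} recently removed the dependence on the degree, obtaining time $(n/\eps)^{O_\delta(1)}$ for every fixed $\delta>0$. Neither bound applies at $\delta=0$.

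Randomized algorithms do reach the critical point. Chen, Chen, Yin, and Zhang \cite{CCYZ25} proved that the Glauber dynamics mixes in polynomial time at criticality, for both the Ising and the hardcore model. Chen and Jiang \cite{CJ26} improved the hardcore bound by showing that the regular tree maximizes the sum of absolute influences, which is of order $1/\delta$. See \cite{BGJ26,JLY26} for further improvements. For deterministic counting at criticality, the best result in the literature that we know of is \cite[Theorem 1.5]{CCYZ25}, which takes sub-exponential time for constant $\Delta$.

We show that the critical Ising model can be handled in polynomial time without randomness. Couplings are specified by the rational numbers $\tanh J_e$; the critical values are $\pm1/(\Delta-1)$.

\begin{theorem}\label{thm:main}
There is an FPTAS for the zero-field Ising partition function $\ZZ_{G,J}$, whose input is any graph $G$ of maximum degree $\Delta\ge3$ together with any couplings satisfying
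\begin{align*}
|J_e|\le\beta_c(\Delta)\qquad\text{for all }e\in E.
\end{align*}
The exponent of the running time is an absolute constant. In particular, $\Delta$ may grow with $n$.
\end{theorem}

Together with \cite{SS14,GSV16}, this settles the deterministic complexity of the zero-field antiferromagnetic model: assuming $\mathsf{RP}\ne\mathsf{NP}$, it has an FPTAS on graphs of maximum degree $\Delta$ if and only if $|\beta|\le\beta_c(\Delta)$.

As in \cite{CJ26}, we work in the subcritical regime and use the sum of absolute influences on a tree as the controlling parameter. Our main contribution is a deterministic algorithm whose running time is \emph{polynomial} in this sum (Theorem~\ref{thm:influence}), so that we can take $\delta$ inverse polynomial in $n$. The algorithm evaluates an edge-deletion recursion to its full depth. It keeps only polynomially many subgraphs at each level, and recovers correlations in the other subgraphs by linear regression. This is possible because the correlations in all subgraphs are given by a single expansion over non-backtracking walks, with coefficients in $\{-1,0,1\}$ (Theorem~\ref{thm:walk}).

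The same algorithm applies to the hardcore partition function $I_G(\lambda)=\sum_{U}\prod_{v\in U}\lambda_v$, where $U$ ranges over independent sets. On the negative axis, this model has a computational threshold at $-\lambda^*(\Delta)$, where $\lambda^*(\Delta)=(\Delta-1)^{\Delta-1}/\Delta^\Delta$. For fixed $\Delta$ and fixed fugacity, there is an FPTAS when $|\lambda|<\lambda^*(\Delta)$ \cite{HSV18,PR17}, and approximation is $\mathsf{NP}$-hard when $\lambda<-\lambda^*(\Delta)$ \cite{GGS17}.

\begin{theorem}\label{thm:shearer}
There is an FPTAS for $I_G(\lambda)$, whose input is any graph $G$ of maximum degree $\Delta\ge3$ together with any fugacities $\lambda_v\in\mathbb{Q}[i]$ satisfying $|\lambda_v|\le\lambda^*(\Delta)$. The exponent of the running time is an absolute constant.
\end{theorem}

\begin{remark}[Scope]
We do not obtain an FPTAS for the hardcore model at the positive critical fugacity $\lambda_c(\Delta)$ studied in \cite{CJ26}, nor for the Ising model with arbitrary external fields. We know no substitute for Theorem~\ref{thm:walk} in those settings. Our exponents are large, and we have not tried to optimize them.
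\end{remark}

\begin{remark}[Earlier ideas]
The closest algorithmic work is \cite{YZ26}, which expands a vertex-deletion recursion into geometric series, compresses the resulting sums of products at high temperature, and then extrapolates analytically. Our proof of Theorem~\ref{thm:shearer} uses an expansion of this kind in the analysis. We select subgraphs by a greedy form of Maurey's sampling argument, as in kernel herding and kernel coresets \cite{CWS10,KL19}. The observation that regression errors only add up along a Markov chain comes from approximate dynamic programming \cite{TVR01}. For ferromagnets, correlations were bounded by self-avoiding walks in \cite{Fis67} and by non-backtracking walks in \cite{SKZ17}. Signed non-backtracking expansions for graphs on surfaces go back to \cite{KW52}; see \cite{Hel14} for a derivation by heaps of pieces. The expansion we use involves no embedding.
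\end{remark}

\section{Preliminaries}

Throughout, $n=|V|$ and $m=|E|$, and the input graph has at least one edge. We may assume that $1/\eps$ is an integer.

\subsection{Correlations and edge deletion}

For $\theta\in\CC^E$, define
\begin{align*}
Z_G(\theta):=2^{-n}\sum_{\sigma\in\{-1,+1\}^V}\ \prod_{\{u,v\}\in E}(1+\theta_{uv}\sigma_u\sigma_v).
\end{align*}
If $\theta_e=\tanh J_e$ for all $e$, then
\begin{align}\label{eq:normalize}
\ZZ_{G,J}=2^n\prod_{e\in E}(1-\theta_e^2)^{-1/2}\cdot Z_G(\theta).
\end{align}
When $Z_G(\theta)\ne0$, the \emph{correlation} of $x,y\in V$ is
\begin{align*}
M_G(x,y):=\frac{2^{-n}}{Z_G(\theta)}\sum_{\sigma}\sigma_x\sigma_y\prod_{\{u,v\}\in E}(1+\theta_{uv}\sigma_u\sigma_v).
\end{align*}
It is symmetric in $x$ and $y$. We have $M_G(x,x)=1$, and $M_G(x,y)=0$ if $x\ne y$ and $x$ is isolated. For real couplings, spin-flip symmetry shows that $M_G(x,y)$ equals the \emph{influence}
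\begin{align*}
\Pr[\sigma_y=1\mid\sigma_x=1]-\Pr[\sigma_y=1\mid\sigma_x=-1].
\end{align*}

For $S\subseteq E$, let $G-S=(V,E\setminus S)$. Deleting $S$ has the same effect on $Z_G$ and $M_G$ as setting $\theta_e=0$ for all $e\in S$. Expanding the factor of one edge and using $\sigma_x^2=1$ gives the following identities.

\begin{fact}[Edge recursion]\label{fact:recursion}
Let $e=\{x,u\}\in E$ and $G'=G-e$, and suppose $Z_{G'}(\theta)\ne0$. Then
\begin{align*}
Z_G(\theta)=Z_{G'}(\theta)\big(1+\theta_eM_{G'}(x,u)\big).
\end{align*}
If this number is nonzero, then for every $y\in V$,
\begin{align*}
M_G(x,y)=\frac{M_{G'}(x,y)+\theta_eM_{G'}(u,y)}{1+\theta_eM_{G'}(x,u)}.
\end{align*}
\end{fact}

\subsection{Influence sums on the covering tree}

A walk is \emph{non-backtracking} if no two consecutive steps use the same edge. Let $\WW_G(x,y)$ be the set of non-backtracking walks from $x$ to $y$ in $G$, including the empty walk at $x$ when $x=y$. We write $\theta^\omega$ for the product of $\theta_e$ over the steps of $\omega$, with multiplicity.

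\begin{definition}[Influence sum]
For weights $t\in\R_{\ge0}^E$, define
\begin{align*}
g_G(x,y):=\sum_{\omega\in\WW_G(x,y)}t^\omega,\qquad
\chi_G(x):=\sum_{y\in V}g_G(x,y),\qquad
\chi(t):=\max_{x\in V}\chi_G(x).
\end{align*}
\end{definition}

Reversing walks shows that $g_G$ is symmetric. These quantities can only decrease when edges are deleted, and $\chi_G(x)\ge1$.

The non-backtracking walks from $x$ are the vertices of the universal covering tree rooted at $x$. In the zero-field Ising model on a finite truncation of this tree, the influence of the root on $\omega$ is $\theta^\omega$. Thus, for $t=|\theta|$, the number $\chi_G(x)$ is the sum of absolute influences of the root. If $G$ has maximum degree $\Delta=d+1$ and $t_e\le\tau<1/d$ for all $e$, then
\begin{align}\label{eq:regular}
\chi(t)\le1+\sum_{k\ge1}(d+1)d^{k-1}\tau^k=\frac{1+\tau}{1-d\tau}.
\end{align}
This is the Ising counterpart of the optimal hardcore constant in \cite{CJ26}.

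The \emph{non-backtracking matrix} $B_t$ is indexed by directed edges. Its entry in row $(u,v)$ and column $(v,w)$ is $t_{vw}$ when $w\ne u$, and its other entries are zero. Let $\rho(t)$ be its spectral radius. Then $\chi(t)<\infty$ if and only if $\rho(t)<1$, and in that case
\begin{align}\label{eq:green}
g_G(x,y)=\mathbf 1[x=y]+\sum_{(x,u)}\ \sum_{(v,y)}t_{xu}\,(I-B_t)^{-1}\big((x,u),(v,y)\big),
\end{align}
where the sums are over directed edges leaving $x$ and entering $y$. For rational $t$, we can therefore compute $g_{G-S}$ and $\chi_{G-S}$ exactly in polynomial time, for any given $S$.

The next lemma replaces \eqref{eq:regular} when only the spectral radius is controlled. It is proved in Appendix~\ref{app:spectral} and is not needed for Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:spectral}
If $t\in[0,1]^E$ and $\rho(t)\le1$, then $\chi((1-\delta)t)\le4n^2/\delta$ for all $\delta\in(0,1)$.
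\end{lemma}

\section{Counting in Time Polynomial in the Influence Sum}

This section proves our main technical result, which allows arbitrary graphs and complex edge weights.

\begin{theorem}[Algorithm]\label{thm:influence}
Let $G=(V,E)$ be a graph, and let $\theta\in\mathbb{Q}[i]^E$ and $t\in\mathbb{Q}^E$ satisfy $|\theta_e|\le t_e$ for all $e$ and $\chi(t)<\infty$. Then $Z_G(\theta)\ne0$. Given $G,\theta,t$ and $\eps\in(0,1)$, a deterministic algorithm approximates $Z_G(\theta)$ with relative error at most $\eps$, in time polynomial in the input size, $\chi(t)$, and $1/\eps$.
\end{theorem}

We first deduce the result at criticality.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\theta_e=\tanh J_e$, so that $|\theta_e|\le1/(\Delta-1)\le1/2$. Set $\delta=\eps/(8m)$ and $\theta'=(1-\delta)\theta$. For every edge $\{u,v\}$ and every $\sigma$,
\begin{align}\label{eq:perturb}
\left|\frac{1+\theta'_{uv}\sigma_u\sigma_v}{1+\theta_{uv}\sigma_u\sigma_v}-1\right|
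\le\frac{\delta|\theta_{uv}|}{1-|\theta_{uv}|}\le\frac{\eps}{8m}.
\end{align}
All terms in $Z_G(\theta)$ are positive, so $|Z_G(\theta')/Z_G(\theta)-1|\le\eps/4$. By \eqref{eq:regular}, we have $\chi(|\theta'|)\le3/(2\delta)=12m/\eps$. Hence Theorem~\ref{thm:influence} approximates $Z_G(\theta')$ with relative error $\eps/4$ in polynomial time. We multiply by an approximation of the prefactor in \eqref{eq:normalize} with relative error $\eps/4$. The total relative error is at most $(1+\eps/4)^3-1\le\eps$.
\end{proof}

The maximum degree can be replaced by the non-backtracking spectral radius.

\begin{theorem}[Spectral version]\label{thm:spectral}
Suppose the numbers $\theta_e=\tanh J_e$ are rational and $\rho(|\theta|)\le1$. Let $\kappa=1-\max_e|\theta_e|$. Then $\ZZ_{G,J}$ can be approximated deterministically with relative error $\eps$, in time polynomial in the input size, $1/\kappa$, and $1/\eps$.
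\end{theorem}

\begin{proof}
Repeat the previous proof with $\delta=\eps\kappa/(8m)$, for which \eqref{eq:perturb} still holds, and use Lemma~\ref{lem:spectral} in place of \eqref{eq:regular}.
\end{proof}

Theorem~\ref{thm:influence} has three ingredients. Section~\ref{subsec:walk} expresses the correlations in all subgraphs as values of one linear functional. Section~\ref{subsec:stable} shows that the edge recursion, suitably normalized, does not amplify errors. Section~\ref{subsec:regression} gives an algorithm for recursions with these two properties.

\subsection{Walk expansion}\label{subsec:walk}

\begin{theorem}[Walk expansion]\label{thm:walk}
For every graph $G$, one can assign a coefficient $c_G(\omega)\in\{-1,0,1\}$ to each non-backtracking walk so that the following holds. For every $\theta\in\CC^E$ with $\chi(|\theta|)<\infty$, we have $Z_G(\theta)\ne0$ and
\begin{align*}
M_G(x,y)=\sum_{\omega\in\WW_G(x,y)}c_G(\omega)\,\theta^\omega\qquad\text{for all }x,y\in V.
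\end{align*}
\end{theorem}

We need one observation about walks. Fix $e=\{x,u\}\in E$ and let $G'=G-e$. Write $\overrightarrow{ux}$ and $\overrightarrow{xu}$ for the two steps along $e$. For $k\ge0$, consider the concatenations
\begin{align}
&(\omega_1\,\overrightarrow{ux})\cdots(\omega_k\,\overrightarrow{ux})\,\omega_0,
&&\omega_1,\dots,\omega_k\in\WW_{G'}(x,u),\quad\omega_0\in\WW_{G'}(x,y),\label{eq:type1}\\
&\overrightarrow{xu}\,(\omega_1\,\overrightarrow{xu})\cdots(\omega_k\,\overrightarrow{xu})\,\omega_0,
&&\omega_1,\dots,\omega_k\in\WW_{G'}(u,x),\quad\omega_0\in\WW_{G'}(u,y).\label{eq:type2}
\end{align}

\begin{lemma}\label{lem:concat}
The walks in \eqref{eq:type1} and \eqref{eq:type2} are pairwise distinct elements of $\WW_G(x,y)$. If $\chi(t)<\infty$, then $D:=1-t_e\,g_{G'}(x,u)$ satisfies $D\ge1/\chi(t)$, and
\begin{align}\label{eq:chi-x}
\chi_G(x)\ge\frac{\chi_{G'}(x)+t_e\chi_{G'}(u)}{D}.
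\end{align}
\end{lemma}

\begin{proof}
The pieces $\omega_i$ avoid $e$, and $\omega_1,\dots,\omega_k$ are nonempty because $x\ne u$. So no concatenation backtracks. A walk of type \eqref{eq:type1} never uses the step $\overrightarrow{xu}$, whereas a walk of type \eqref{eq:type2} starts with it. Within each type, the pieces are recovered by cutting at the steps along $e$.

Summing the weights of these walks over all $y$ gives
\begin{align*}
\chi_G(x)\ge\big(\chi_{G'}(x)+t_e\chi_{G'}(u)\big)\sum_{k\ge0}\big(t_e\,g_{G'}(x,u)\big)^k.
\end{align*}
The first factor is at least $1$. Hence the series converges, and its sum $1/D$ is at most $\chi(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:walk}]
We use induction on the number of edges, with $t=|\theta|$. If there are no edges, then $Z_G=1$. Otherwise, let $e=\{x,u\}$ be any edge and $G'=G-e$. The induction hypothesis and Lemma~\ref{lem:concat} give
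\begin{align}\label{eq:small}
|\theta_eM_{G'}(x,u)|\le t_e\,g_{G'}(x,u)<1.
\end{align}
Thus $Z_G(\theta)\ne0$ by Fact~\ref{fact:recursion}.

We define the coefficients separately for each ordered pair $(x,y)$. If $x=y$, the empty walk gets coefficient $1$ and all other walks get $0$. If $x\ne y$ and $x$ is isolated, both sides of the expansion vanish. In the remaining case, fix an edge $e=\{x,u\}$ and let $G'=G-e$. By Fact~\ref{fact:recursion}, \eqref{eq:small}, and the symmetry of $M_{G'}$,
\begin{align*}
M_G(x,y)=\sum_{k\ge0}\big(-\theta_eM_{G'}(x,u)\big)^kM_{G'}(x,y)
+\theta_e\sum_{k\ge0}\big(-\theta_eM_{G'}(u,x)\big)^kM_{G'}(u,y).
\end{align*}
Substitute the expansion of each correlation in $G'$. The resulting series converges absolutely. Its terms are indexed by the walks \eqref{eq:type1} and \eqref{eq:type2}, and the term of such a walk $\omega$ is
\begin{align*}
(-1)^k\prod_{i=0}^kc_{G'}(\omega_i)\cdot\theta^\omega.
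\end{align*}
By Lemma~\ref{lem:concat}, no walk occurs twice. We set $c_G(\omega)=(-1)^k\prod_{i=0}^kc_{G'}(\omega_i)$ for these walks, and $c_G(\omega)=0$ for the other walks in $\WW_G(x,y)$. The coefficients do not depend on $\theta$.
\end{proof}

Since the coefficients do not depend on $\theta$, we may set $\theta_e=0$ on any $S\subseteq E$. Whenever $|\theta|\le t$ and $\chi(t)<\infty$, we obtain
\begin{align}\label{eq:all-subgraphs}
M_{G-S}(x,y)=\sum_{\omega\in\WW_{G-S}(x,y)}c_G(\omega)\,\theta^\omega,
\qquad |M_{G-S}(x,y)|\le g_{G-S}(x,y).
\end{align}
The algorithm relies on the fact that the same coefficients $c_G$ work for every $S$.

\begin{remark}[Zeros]
By \eqref{eq:regular} and Theorem~\ref{thm:walk}, $Z_G(\theta)\ne0$ whenever $G$ has maximum degree $\Delta\ge3$ and $|\theta_e|<1/(\Delta-1)$ for all $e$. For uniform weights, Patel, Regts, and Stam \cite{PRS24} obtained the radius $(1-o_\Delta(1))/(\Delta-1)$. The radius $1/(\Delta-1)$ is optimal unless $\mathsf{RP}=\mathsf{NP}$, since interpolation \cite{Bar16,PR17} in a larger disc would give an FPTAS for some $\beta<-\beta_c(\Delta)$.
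\end{remark}

\subsection{Stability of the edge recursion}\label{subsec:stable}

The absolute values of the derivatives in Fact~\ref{fact:recursion} can sum to more than one. The next lemma will show that errors do not grow if the error in $M_G(x,y)$ is measured in units of $\chi_G(x)\chi_G(y)$.

\begin{lemma}\label{lem:stable}
Suppose $\chi(t)<\infty$. Let $e=\{x,u\}\in E$, $y\in V$, and $G'=G-e$. Set
\begin{align*}
g_1=g_{G'}(x,y),\qquad g_2=g_{G'}(u,y),\qquad g_3=g_{G'}(x,u),\qquad D=1-t_eg_3,
\end{align*}
and let $X=\chi_{G'}(x)$, $Y=\chi_{G'}(y)$, $U=\chi_{G'}(u)$. Then
\begin{align*}
\frac1D\,XY+\frac{t_e}{D}\,UY+\frac{t_e(g_1+t_eg_2)}{D^2}\,XU\le\chi_G(x)\chi_G(y).
\end{align*}
\end{lemma}

\begin{proof}
Consider three disjoint classes of non-backtracking walks from $y$. The walks that avoid $e$ have total weight $Y$.

The second class consists of the walks that use $e$ at least once, always in the direction $\overrightarrow{xu}$. Such a walk is a walk from $y$ to $x$ in $G'$, followed by a walk of type \eqref{eq:type2} with an arbitrary endpoint. Every such concatenation is non-backtracking and determines its pieces. So this class has weight $g_1t_eU/D$.

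The third class is defined in the same way with the direction $\overrightarrow{ux}$. Exchanging $x$ and $u$, its weight is $g_2t_eX/D$. Together with \eqref{eq:chi-x}, we get
\begin{align*}
\chi_G(x)\chi_G(y)\ge\frac{X+t_eU}{D}\left(Y+\frac{t_e(g_1U+g_2X)}{D}\right).
\end{align*}
The lemma follows because $(X+t_eU)(g_1U+g_2X)\ge(g_1+t_eg_2)XU$.
\end{proof}

\subsection{Evaluating a recursion by regression}\label{subsec:regression}

We state the algorithm abstractly, since it will be used twice. The set of states below may be exponentially large in the input size.

\begin{definition}[Non-expansive recursion]\label{def:recursion}
A \emph{non-expansive recursion} is a finite set of \emph{states}. Each state $s$ has a value $f(s)\in\CC$, a list of children $s_1,\dots,s_k$, rational weights $p_1(s),\dots,p_k(s)\ge0$ with sum at most $1$, and a map $F_s:\CC^k\to\CC$ such that
\begin{align}\label{eq:nonexp}
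|F_s(z)-f(s)|\le\sum_{i=1}^kp_i(s)\,|z_i-f(s_i)|\qquad\text{for all }z\in\CC^k.
\end{align}
We allow $k=0$, in which case $F_s$ is the constant $f(s)$. The \emph{depth} is the largest number of steps in a chain of successive children.
\end{definition}

\begin{definition}[Linear representation]\label{def:representation}
A \emph{linear representation of norm at most $R$} consists of a countable set $\Omega$, a real vector $\phi(s)\in\ell_2(\Omega)$ with $\norm{\phi(s)}\le1$ for each state, and one complex vector $w\in\ell_2(\Omega)$ with $\norm w\le R$, such that
\begin{align*}
f(s)=\phi(s)^\top w\qquad\text{for every state }s.
\end{align*}
Its \emph{kernel} is $K(s,s')=\phi(s)^\top\phi(s')$.
\end{definition}

We call the recursion and its representation \emph{efficient} if three conditions hold. States have encodings of polynomial length. The children and weights of a state are computable in polynomial time. Finally, $K(s,s')$ and $F_s(z)$ are computable to error $2^{-b}$ in time polynomial in the input size, $b$, and the bit length of $z$. No access to $w$ is assumed.

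\begin{proposition}\label{prop:regression}
Consider an efficient non-expansive recursion of depth at most $H$ with a linear representation of norm at most $R$, where $H$ and $R$ are given positive integers. For any state $s^\circ$ and $\eps\in(0,1)$, a deterministic algorithm computes $f(s^\circ)$ with additive error at most $\eps$, in time polynomial in the input size, $H$, $R$, and $1/\eps$.
\end{proposition}

\begin{proof}
Set
\begin{align*}
\eta=\frac{\eps}{3(H+1)},\qquad\gamma=\frac{\eta^2}{R^2},\qquad N=\left\lceil\frac{2}{\gamma^2}\right\rceil.
\end{align*}
The algorithm first selects states from the top down, and then estimates their values from the bottom up.

\medskip\noindent\emph{Selecting states.}
We construct lists $L_0,\dots,L_{H+1}$, each with at most $N$ states and with repetitions allowed. The list $L_0$ consists of $N$ copies of $s^\circ$. Given $L_j$, define the finite-rank operators
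\begin{align*}
\Sigma_j=\frac1N\sum_{s\in L_j}\phi(s)\phi(s)^\top,\qquad
\Sigma_j'=\frac1N\sum_{s\in L_j}\sum_ip_i(s)\,\phi(s_i)\phi(s_i)^\top.
\end{align*}
We choose $L_{j+1}$ from the children of the states in $L_j$ so that, in the Frobenius norm,
\begin{align}\label{eq:coreset}
\norm{\Sigma_{j+1}-\Sigma_j'}_F\le\gamma.
\end{align}

To do so, consider the random operator $P$ that picks each pair $(s,i)$ with probability $p_i(s)/N$ and then equals $\phi(s_i)\phi(s_i)^\top$. With the remaining probability, $P=0$. Then $\mathbb E P=\Sigma_j'$ and $\norm P_F\le1$. For every real finite-rank operator $A$, it follows that
\begin{align*}
\mathbb E\norm{A+P-\Sigma_j'}_F^2=\norm A_F^2+\mathbb E\norm{P-\Sigma_j'}_F^2\le\norm A_F^2+1.
\end{align*}
Start from $A_0=0$. For $\ell=1,\dots,N$, evaluate $\|A_{\ell-1}+P-\Sigma_j'\|_F^2$ to additive error $1/2$ for each of the polynomially many outcomes of $P$. Let $P_\ell$ be an outcome with the smallest estimate, and set $A_\ell=A_{\ell-1}+P_\ell-\Sigma_j'$. If this outcome comes from a child $s_i$, append $s_i$ to $L_{j+1}$.

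Each round increases $\norm{A_\ell}_F^2$ by at most $2$. Since $A_N=N(\Sigma_{j+1}-\Sigma_j')$, the left side of \eqref{eq:coreset} is at most $\sqrt{2/N}\le\gamma$.

The operators are never written down. The Frobenius inner product of $\phi(s)\phi(s)^\top$ and $\phi(s')\phi(s')^\top$ is $K(s,s')^2$. So each squared norm above is an explicit linear combination of polynomially many squared kernel values, whose coefficients have absolute values summing to at most $4N^2$. By the depth bound, $L_{H+1}$ is empty.

\medskip\noindent\emph{Estimating values.}
For $j=H,\dots,0$, we compute an estimate $y_j(s)$ of $f(s)$ for each $s\in L_j$. Write $L_{j+1}=(r_1,\dots,r_q)$, let $\mathbf K=(K(r_a,r_b))_{a,b\le q}$, and let $y=(y_{j+1}(r_a))_{a\le q}$. Define the ridge regression estimate
\begin{align*}
\alpha=(\mathbf K+N\gamma I)^{-1}y,\qquad
\hat w=\sum_{a=1}^q\alpha_a\phi(r_a),\qquad
\hat f(s)=\phi(s)^\top\hat w=\sum_{a=1}^q\alpha_aK(s,r_a),
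\end{align*}
with $\hat w=0$ if $q=0$. For $s\in L_j$, compute numbers $z_i$ within $\eta$ of $\hat f(s_i)$, and then a number $y_j(s)$ within $\eta$ of $F_s(z)$. We take the real and imaginary parts of these numbers to be multiples of $\eta/2$. The output is $y_0(s^\circ)$.

\medskip\noindent\emph{Error analysis.}
Define $\EE_j\ge0$ by $\EE_j^2=\frac1N\sum_{s\in L_j}|y_j(s)-f(s)|^2$, so that $\EE_{H+1}=0$. We claim that
\begin{align}\label{eq:errors-add}
\EE_j\le\EE_{j+1}+3\eta.
\end{align}
The definition of $\alpha$ gives $(\Sigma_{j+1}+\gamma I)\hat w=\frac1N\sum_ay_a\phi(r_a)$. Also $\Sigma_{j+1}w=\frac1N\sum_af(r_a)\phi(r_a)$. Hence $v=\hat w-w$ satisfies
\begin{align*}
(\Sigma_{j+1}+\gamma I)v=\frac1N\sum_a\big(y_a-f(r_a)\big)\phi(r_a)-\gamma w.
\end{align*}
Let $T=v^*\Sigma_{j+1}v+\gamma\norm v^2$. Multiplying by $v^*$ and applying the Cauchy--Schwarz inequality twice, we obtain
\begin{align*}
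T\le\EE_{j+1}\sqrt{v^*\Sigma_{j+1}v}+\gamma R\norm v\le\sqrt{\EE_{j+1}^2+\gamma R^2}\,\sqrt T.
\end{align*}
Thus $T\le\EE_{j+1}^2+\eta^2$. The Frobenius norm bounds the operator norm, so \eqref{eq:coreset} gives $v^*\Sigma_j'v\le T$.

By \eqref{eq:nonexp} and $\sum_ip_i(s)\le1$, every $s\in L_j$ satisfies
\begin{align*}
|y_j(s)-f(s)|\le2\eta+\sum_ip_i(s)\,|\phi(s_i)^\top v|
\le2\eta+\Big(\sum_ip_i(s)\,|\phi(s_i)^\top v|^2\Big)^{1/2}.
\end{align*}
Since $|L_j|\le N$, the triangle inequality yields $\EE_j\le2\eta+(v^*\Sigma_j'v)^{1/2}\le\EE_{j+1}+3\eta$. This proves \eqref{eq:errors-add}. We conclude that $|y_0(s^\circ)-f(s^\circ)|=\EE_0\le3(H+1)\eta=\eps$.

\medskip\noindent\emph{Bit complexity.}
We have $\EE_j\le1$ and $|f(s)|\le R$, so every stored estimate has modulus at most $R+\sqrt N$. Kernel values lie in $[-1,1]$, and $\mathbf K+N\gamma I\succeq I$. Therefore inverse polynomial precision in the kernel values suffices to compute $\hat f(s_i)$ to error $\eta$. The estimates are rounded at every level, so their bit lengths do not accumulate.
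\end{proof}

\subsection{The algorithm for the Ising model}

We now combine the three ingredients.

\begin{proof}[Proof of Theorem~\ref{thm:influence}]
We may delete the edges with $t_e=0$. Write $\chi=\chi(t)$, which we can compute by \eqref{eq:green}. By Theorem~\ref{thm:walk}, $Z_{G-S}(\theta)\ne0$ for all $S\subseteq E$.

\medskip\noindent\emph{The recursion.}
A state is a triple $s=(S,x,y)$ with $S\subseteq E$ and $x,y\in V$. Put
\begin{align*}
M(s)=M_{G-S}(x,y),\quad g(s)=g_{G-S}(x,y),\quad h(s)=\chi_{G-S}(x)\chi_{G-S}(y),\quad f(s)=\frac{M(s)}{h(s)}.
\end{align*}
Then $|M(s)|\le g(s)\le h(s)$ by \eqref{eq:all-subgraphs}, and $1\le h(s)\le\chi^2$.

If $x=y$, or if $x$ is isolated in $G-S$, then $s$ has no children and $f(s)=\mathbf 1[x=y]/h(s)$. Otherwise, let $e=\{x,u\}$ be the first edge at $x$ outside $S$ in a fixed order, and let $S'=S\cup\{e\}$. The children are
\begin{align*}
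s_1=(S',x,y),\qquad s_2=(S',u,y),\qquad s_3=(S',x,u).
\end{align*}
The depth is at most $m$.

Let $g_i=g(s_i)$ and $D=1-t_eg_3$. By Lemma~\ref{lem:concat}, $D\ge1/\chi$. On the convex set $\{a\in\CC^3:|a_i|\le g_i\}$, the partial derivatives of
\begin{align*}
\Lambda(a)=\frac{a_1+\theta_ea_2}{1+\theta_ea_3}
\end{align*}
are bounded in modulus by
\begin{align*}
b_1=\frac1D,\qquad b_2=\frac{t_e}{D},\qquad b_3=\frac{t_e(g_1+t_eg_2)}{D^2}.
\end{align*}
Let $\Pi_i$ be the nearest-point projection of $\CC$ onto the closed disc of radius $g_i$ about $0$. Define
\begin{align*}
F_s(z)=\frac{1}{h(s)}\,\Lambda\Big(\big(\Pi_i(h(s_i)z_i)\big)_{i=1}^3\Big),\qquad p_i(s)=\frac{b_i\,h(s_i)}{h(s)}.
\end{align*}
By Fact~\ref{fact:recursion}, $M(s)=\Lambda(M(s_1),M(s_2),M(s_3))$. Each $M(s_i)$ lies in the corresponding disc, so $\Pi_i$ does not increase the distance to it. Integrating the derivative bounds along a segment gives \eqref{eq:nonexp}. Lemma~\ref{lem:stable}, applied to $G-S$, says exactly that $\sum_ip_i(s)\le1$.

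\medskip\noindent\emph{The representation.}
Let $\Omega$ be the set of all non-backtracking walks in $G$. For $s=(S,x,y)$ and $\omega\in\Omega$, set
\begin{align*}
\phi_\omega(s)=\frac{\sqrt{t^\omega}}{h(s)}\,\mathbf 1\big[\omega\in\WW_{G-S}(x,y)\big],\qquad
w_\omega=\frac{c_G(\omega)\,\theta^\omega}{\sqrt{t^\omega}}.
\end{align*}
Then $f(s)=\phi(s)^\top w$ by \eqref{eq:all-subgraphs}. Moreover,
\begin{align*}
\norm{\phi(s)}^2=\frac{g(s)}{h(s)^2}\le1,\qquad\norm w^2\le\sum_{\omega\in\Omega}t^\omega\le n\chi.
\end{align*}
A walk avoids two edge sets if and only if it avoids their union. So for $\tilde s=(\tilde S,\tilde x,\tilde y)$,
\begin{align*}
K(s,\tilde s)=\mathbf 1\big[(x,y)=(\tilde x,\tilde y)\big]\,\frac{g_{G-(S\cup\tilde S)}(x,y)}{h(s)h(\tilde s)}.
\end{align*}
By \eqref{eq:green}, the kernel and the weights are exactly computable in polynomial time. Evaluating $F_s$ takes only arithmetic and square roots. Hence Proposition~\ref{prop:regression} applies with $H=m$ and $R=\lceil n\chi\rceil$. Since $h(s)\le\chi^2$, we can compute any $M_{G-S}(x,y)$ to additive error $\eps'$ in time polynomial in the input size, $\chi$, and $1/\eps'$.

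\medskip\noindent\emph{The partition function.}
List the edges as $e_j=\{x_j,u_j\}$ for $j=1,\dots,m$, and let $S_j=\{e_1,\dots,e_j\}$. By Fact~\ref{fact:recursion},
\begin{align*}
Z_G(\theta)=\prod_{j=1}^m\big(1+\theta_{e_j}M_{G-S_j}(x_j,u_j)\big).
\end{align*}
Each factor has modulus at least $1/\chi$ by \eqref{eq:all-subgraphs} and Lemma~\ref{lem:concat}. Also $|\theta_{e_j}|\le t_{e_j}\le\chi$. With $\eps'=\eps/(2m\chi^2)$, we obtain each factor with relative error at most $\eps/(2m)$. The product then has relative error at most $\exp(\eps/2)-1\le\eps$.
\end{proof}

\section{The Hardcore Model at the Shearer Threshold}

We prove Theorem~\ref{thm:shearer} by a second application of Proposition~\ref{prop:regression}. In this section $S$ is a set of vertices, and $G-S$ is the subgraph induced by $V\setminus S$. Let $d=\Delta-1$, $\lambda^*=\lambda^*(\Delta)$, and $Q=1+1/d$. Then
\begin{align}\label{eq:fixed}
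\lambda^*Q^d=\frac1{d+1},\qquad\frac{1}{1-\lambda^*Q^d}=Q,\qquad\lambda^*Q^{d+1}=\frac1d.
\end{align}

When $|\lambda_v|\le\lambda^*$ for all $v$, the independence polynomial of every graph of maximum degree at most $\Delta$ is nonzero \cite{She85,SS05}. So we may define
\begin{align*}
q_S(v)=\frac{I_{G-(S\cup\{v\})}(\lambda)}{I_{G-S}(\lambda)},
\end{align*}
which equals $1$ for $v\in S$. For $v\notin S$, let $u_1,\dots,u_k$ be distinct neighbors of $v$ that include all its neighbors outside $S$, and let $S_i=S\cup\{v,u_1,\dots,u_{i-1}\}$. Splitting on whether $v$ is occupied and telescoping gives Weitz's recursion \cite{Wei06},
\begin{align}\label{eq:weitz}
\frac1{q_S(v)}=1+\lambda_v\prod_{i=1}^kq_{S_i}(u_i).
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:shearer}]
\emph{The recursion.}
A state is a triple $s=(S,r,v)$, where $r\in S$ is a neighbor of $v$. Its value is $f(s)=q_S(v)$. It has no children if $v\in S$. Otherwise, let $u_1,\dots,u_k$ be the neighbors of $v$ other than $r$, so $k\le d$, and let the children be $(S_i,v,u_i)$. The depth is at most $n$.

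By \eqref{eq:fixed}, on the polydisc $|z_i|\le Q$ the function $(1+\lambda_v\prod_iz_i)^{-1}$ has modulus at most $Q$. Each of its partial derivatives has modulus at most $\lambda^*Q^{d-1}\cdot Q^2=1/d$. By induction, all values have modulus at most $Q$. Let $F_s$ project each coordinate onto the disc of radius $Q$ and then apply this function. Then \eqref{eq:nonexp} holds with $p_i(s)=1/d$.

\medskip\noindent\emph{The representation.}
For each directed edge $(r,v)$, define power series in variables $(\xi_u)_{u\in V}$ by
\begin{align}\label{eq:majorant}
\Gamma_0^{r,v}=1,\qquad\Gamma_j^{r,v}=\Big(1-\xi_v\prod_{u\sim v,\ u\ne r}\Gamma_{j-1}^{v,u}\Big)^{-1}.
\end{align}
These series have nonnegative coefficients and constant term $1$. By \eqref{eq:fixed} and induction, each sums to at most $Q$ when all variables equal $\lambda^*$.

We claim that, for every state $(S,r,v)$ and every $j\ge|V\setminus S|$, the Taylor coefficients of $q_S(v)$ in the fugacities are bounded in absolute value by those of $\Gamma_j^{r,v}$. This is clear if $v\in S$. Otherwise $|V\setminus S_i|\le j-1$ for every child, and the claim follows by induction on $j$, after expanding \eqref{eq:weitz} and \eqref{eq:majorant} as geometric series.

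In multi-index notation, we can therefore write
\begin{align*}
q_{\{r\}}(v)=\sum_\alpha a^{r,v}_\alpha\lambda^\alpha,\qquad
\Gamma_n^{r,v}=\sum_\alpha b^{r,v}_\alpha\xi^\alpha,\qquad|a^{r,v}_\alpha|\le b^{r,v}_\alpha.
\end{align*}
The first series converges absolutely on the closed polydisc of radius $\lambda^*$. It equals $q_{\{r\}}(v)$ there, because its product with $I_{G-r}$ is $I_{G-\{r,v\}}$. For any $S\ni r$, we obtain $q_S(v)$ from it by setting the fugacities on $S$ to zero.

Let $\Omega$ consist of the triples $(r,v,\alpha)$ with $b^{r,v}_\alpha>0$, and put $\pi_{r,v,\alpha}=\frac12b^{r,v}_\alpha(\lambda^*)^{|\alpha|}$. For $s=(S,r,v)$, set
\begin{align*}
\phi_{r,v,\alpha}(s)=\sqrt{\pi_{r,v,\alpha}}\ \mathbf 1[\operatorname{supp}(\alpha)\cap S=\emptyset],\qquad
w_{r,v,\alpha}=\frac{a^{r,v}_\alpha\lambda^\alpha}{\sqrt{\pi_{r,v,\alpha}}}.
\end{align*}
The coordinates of $\phi(s)$ belonging to other directed edges are zero. Then $f(s)=\phi(s)^\top w$, $\norm{\phi(s)}^2\le Q/2\le1$, and $\norm w^2\le2m\cdot2Q\le6m$.

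The kernel vanishes between states with different directed edges. Between $(S,r,v)$ and $(\tilde S,r,v)$, it equals $\frac12\Gamma_n^{r,v}$ evaluated at $\xi_u=\lambda^*\mathbf 1[u\notin S\cup\tilde S]$. We compute this number by $n$ rounds of \eqref{eq:majorant} over all directed edges, rounding down after each round. One round preserves $[0,Q]^{2m}$ and is $1$-Lipschitz there in the maximum norm, so rounding errors only add up. Hence the representation is efficient, and Proposition~\ref{prop:regression} applies with $H=n$ and $R=6m$.

\medskip\noindent\emph{The partition function.}
Order the vertices as $v_1,\dots,v_n$. Then
\begin{align*}
I_G(\lambda)=\prod_{j=1}^n\frac{1}{q_{\{v_1,\dots,v_{j-1}\}}(v_j)}.
\end{align*}
Apply \eqref{eq:weitz} to each factor, using all of the at most $d+1$ neighbors of $v_j$. Every ratio on the right side is the value of a state. By \eqref{eq:fixed}, on the polydisc of radius $Q$ this right side has modulus at least $1-1/d\ge1/2$, and it is $1$-Lipschitz in the maximum norm. We compute the values of these states to error $\eps/(4n)$ and project them onto the disc of radius $Q$. This gives each factor with relative error at most $\eps/(2n)$, and the product with relative error at most $\eps$.
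\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:spectral}}\label{app:spectral}

We bound the influence sum by a differential inequality, of the kind used for mean-field susceptibility bounds in statistical physics.

\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
For $r\in(0,1)$, give the edges the weights $\tau_e=rt_e<1$. Since $\rho(rt)<1$, the total weight $X(r)=\sum_x\chi_G(x)$ of all non-backtracking walks is a convergent power series in $r$ with nonnegative coefficients.

For a directed edge $(u,v)$, let $\psi_{uv}$ be the total weight of the non-backtracking walks from $v$, including the empty one, that do not begin with a step to $u$. Splitting walks according to their first step gives
\begin{align*}
\chi_G(u)=1+\sum_{v\sim u}\tau_{uv}\psi_{uv},\qquad
\chi_G(u)=\psi_{vu}+\tau_{uv}\psi_{uv}\quad\text{for every }v\sim u.
\end{align*}
In particular, $\chi_G(u)-\chi_G(v)=(1-\tau_{uv})(\psi_{vu}-\psi_{uv})$. Choose $u$ to maximize $\chi_G(u)$. Then every neighbor $v$ satisfies $\psi_{vu}\ge\psi_{uv}$, and so $\psi_{vu}\ge\chi_G(u)/2$.

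The quantity $rX'(r)$ is the total weight of non-backtracking walks with one marked step. Those whose marked step is $(u,v)$ have weight $\psi_{vu}\tau_{uv}\psi_{uv}$, as one sees by reversing the part before the mark. Therefore
\begin{align*}
X'(r)\ge rX'(r)\ge\sum_{v\sim u}\psi_{vu}\tau_{uv}\psi_{uv}\ge\frac12\chi_G(u)\big(\chi_G(u)-1\big).
\end{align*}

If $X(1-\delta)<2n$, the lemma holds. Otherwise, for all $r\in[1-\delta,1)$ we have $\chi_G(u)\ge X(r)/n\ge2$, and hence $X'(r)\ge X(r)^2/(4n^2)$. Integrating $(-1/X)'\ge1/(4n^2)$ over this interval gives $1/X(1-\delta)\ge\delta/(4n^2)$. Since $\chi((1-\delta)t)\le X(1-\delta)$, the lemma follows.
\end{proof}

\end{document}
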